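# The Interference Threshold of Iterative Semantic Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Poce, Merluzzi, Calvanese Strinati and Di Lorenzo reduced latent-space alignment over a MIMO interference channel to a power-allocation game. They gave a P-matrix condition for uniqueness of its Nash equilibrium and convergence of iterative semantic water-filling. For identical links, that condition forces the interference-to-noise ratio (INR) below $2/(\kappa^2\,\mathrm{SNR}^2)$, where $\kappa$ is the condition number of the semantic weights. We prove uniqueness, totally asynchronous convergence and a geometric rate for constant steps under a strictly weaker hypothesis. For the same game, in which transmit bases are fixed, it suffices that $\mathrm{INR}(1+\mathrm{INR})<\mathrm{SNR}$ for the largest INR and smallest SNR in the network. This holds for all weights and all numbers of links and antennas. The bound is nearly exact: for $\mathrm{SNR}\ge1$, the worst-case uniqueness threshold over all networks and weights is within $1$ of $\sqrt{\mathrm{SNR}}$. When transmit bases also adapt, uniqueness can fail at arbitrarily weak interference. We prove it for that game under an eigenvalue-gap condition, and for equal weights under an explicit bound on $(1+\mathrm{INR})/\mathrm{SNR}$.

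## I. Introduction

Independently trained devices describe the same data in different latent spaces. A linear precoder and equalizer can align these spaces while compressing the features for transmission. When several links share a band, each precoder changes the interference seen by the others, and alignment becomes a game.

This game was formulated in [1]. Its best response is a *semantic water-filling* rule, which weighs each channel mode by a singular value of the latent cross-covariance. The main theorem of [1] gives uniqueness of the Nash equilibrium (NE) and convergence of the best-response iteration when a certain matrix is a P-matrix. The interference allowed by that test vanishes as the SNR grows, and also as the semantic weights spread out. We show that neither restriction is intrinsic.

**Related works.** The closest result is [1, Th. 2], and we know of no later improvement. The diagonal structure of single-link weighted-MSE precoders is classical [2], [3].

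In rate-maximization games, water-filling is a Euclidean projection. This gives spectral-radius conditions for uniqueness and asynchronous convergence [4], [5], and a weighted version of the argument appears in [6]. It does not apply here, because the semantic water level on a mode depends on the square root of the noise on that mode.

We instead compare allocations by ratios. This idea comes from standard and two-sided scalable interference functions [7], [8] and their analysis in the logarithmic (Thompson) metric [9]–[11]. Semantic water-filling is not monotone and can switch modes off, so those theorems do not apply directly. Our new step is to show that it is nonexpansive in this metric after an explicit shift of the powers. The asynchronous argument follows the pattern of [12].

**Contributions.**

1. We prove two sensitivity bounds for semantic water-filling. Their constants do not grow with the number of modes or the spread of the weights (Theorem 1).
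2. For the power game of [1], we prove uniqueness and convergence, with a rate, under either of two conditions (Theorem 2). One is implied by the hypothesis of [1]. The other covers $\mathrm{INR}(1+\mathrm{INR})<\mathrm{SNR}$.
3. We determine the worst-case INR threshold for uniqueness in that game up to an additive constant (Theorem 3).
4. We treat the game with adaptive transmit bases, under an eigenvalue gap or equal weights (Theorem 4). We also show that the hypothesis of [1] does not suffice there.

**Outline.** Sections II and III give the model and the two games. Section IV studies the best response, and Section V contains the main results. Section VI evaluates the bounds, and Section VII concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, $\preceq$ for the Loewner order and $\circ$ for the entrywise product. Logarithms of vectors are entrywise, and a dot denotes a derivative along a path.

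## II. System Model

We use the reduced model of [1], in which the null constraints toward primary users are absorbed into the channels. Link $l\in\{1,\dots,L\}$ has $r_l$ admissible modes and a direct channel $\mathbf H_{ll}$ of full column rank $r_l$. The cross channels $\mathbf H_{jl}$ are arbitrary.

The precoder $\mathbf F_l$ has $r_l$ rows and at least $r_l$ columns. Its covariance $\mathbf Q_l=\mathbf F_l\mathbf F_l^H$ satisfies $\operatorname{tr}\mathbf Q_l\le P_l$. The noise level is $z_l>0$. In the notation of [1], $P_l=KP_{\max}$ and $z_l=\sigma_{v_l}^2\operatorname{tr}\boldsymbol\Omega_l$. Define

$$
\mathbf R_l=z_l\mathbf I+\sum_{j\ne l}\mathbf H_{jl}\mathbf Q_j\mathbf H_{jl}^H,
\qquad
\mathbf N_l=(\mathbf H_{ll}^H\mathbf R_l^{-1}\mathbf H_{ll})^{-1}.
$$

The eigenvalues of $\mathbf N_l$ are $n_{l,1}\le\dots\le n_{l,r_l}$. They are the reciprocals of the gains $\lambda_{l,m}$ of [1]. An *ordered eigenbasis* of $\mathbf N_l$ is a unitary $\mathbf V$ with $\mathbf N_l=\mathbf V\operatorname{diag}(\mathbf n_l)\mathbf V^H$.

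The semantic weights $\sigma_{l,1}\ge\dots\ge\sigma_{l,r_l}>0$ are the leading singular values of the latent cross-covariance $\mathbf P_l$. Put $\kappa_l=\sigma_{l,1}/\sigma_{l,r_l}$. The SNR and INR of link $l$ are

$$
S_l=\frac{P_l\operatorname{eig}_{\min}(\mathbf H_{ll}^H\mathbf H_{ll})}{z_l},
\qquad
J_l=\frac1{z_l}\Big\|\sum_{j\ne l}P_j\mathbf H_{jl}\mathbf H_{jl}^H\Big\|_2 .
$$

Let $b_l$ be the maximum of $n_{l,r_l}$ over the feasible profiles of the game under study. Since $\mathbf Q_j\preceq P_j\mathbf I$,

$$
z_l\mathbf I\preceq\mathbf R_l\preceq z_l(1+J_l)\mathbf I,
\qquad
\frac{z_l}{\|\mathbf H_{ll}\|_2^2}\le b_l\le\frac{P_l(1+J_l)}{S_l}.
\tag{1}
$$

## III. Problem Formulation

With a Wiener equalizer, the alignment error of link $l$ is, up to a constant,

$$
\operatorname{tr}\{(\mathbf I+\mathbf F_l^H\mathbf N_l^{-1}\mathbf F_l)^{-1}\mathbf P_l^H\mathbf P_l\}.
\tag{2}
$$

We distinguish two games.

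In the **power game** $\mathcal G_{\rm sem}$, each link has a fixed unitary $\mathbf V_l$ and uses $\mathbf Q_l=\mathbf V_l\operatorname{diag}(\boldsymbol\varphi_l)\mathbf V_l^H$. It chooses $\boldsymbol\varphi_l\ge\mathbf 0$ with $\mathbf 1^T\boldsymbol\varphi_l\le P_l$ to maximize

$$
p_l=\sum_m\sigma_{l,m}^2\frac{\varphi_{l,m}}{\varphi_{l,m}+n_{l,m}} .
\tag{3}
$$

This is the game analyzed in [1, Th. 2], whose Jacobian is computed with the transmit bases held constant [1, App. B].

In the **precoder game** $\mathcal G_{\rm pre}$, each link minimizes (2) over all feasible $\mathbf F_l$. We identify equilibria that have the same covariances.

The hypothesis of [1, Th. 2] is that the matrix

$$
[\boldsymbol\Upsilon]_{ll}=2\sigma_{l,r_l}^2\eta_l,
\qquad
[\boldsymbol\Upsilon]_{lj}=-\frac{\sigma_{l,1}^2\|\mathbf H_{ll}\|_2^2\|\mathbf H_{jl}\|_2^2}{z_l^2}\quad(j\ne l)
\tag{4}
$$

is a P-matrix. Here $\eta_l$ is the minimum of $\lambda_{l,m}^2/(1+P_l\lambda_{l,m})^3$ over modes and feasible profiles, as required by its use in [1] as a uniform bound.

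## IV. Semantic Best Responses

We drop the link index in this section. The payoff (3) is increasing and strictly concave in the link's own powers. By the KKT conditions, its maximizer is

$$
w_m(\mathbf n)=\big[\nu\sigma_m\sqrt{n_m}-n_m\big]_+,
\qquad \sum_m w_m(\mathbf n)=P,
\tag{5}
$$

where the second equation determines $\nu>0$. The same rule describes every best response in the precoder game.

**Lemma 1.** *The covariances of the minimizers of (2) are exactly the matrices $\mathbf V\operatorname{diag}(\mathbf w(\mathbf n))\mathbf V^H$, where $\mathbf V$ is an ordered eigenbasis of $\mathbf N$.*

*Proof.* We use Fan's trace inequality [13]. For Hermitian $\mathbf X,\mathbf Y$, the trace $\operatorname{tr}(\mathbf X\mathbf Y)$ is at least the inner product of the increasing eigenvalues of $\mathbf X$ with the decreasing eigenvalues of $\mathbf Y$. Equality holds if and only if one unitary matrix diagonalizes both in these orders.

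Let $\xi_1\ge\dots\ge\xi_r$ be the eigenvalues of $\mathbf Z=\mathbf N^{-1/2}\mathbf Q\mathbf N^{-1/2}$, and put $\varphi_m=n_m\xi_m$. The matrices $\mathbf Z$ and $\mathbf F^H\mathbf N^{-1}\mathbf F$ have the same nonzero eigenvalues. Two applications of Fan's inequality show that (2) is at least $\|\mathbf P\|_F^2-p(\boldsymbol\varphi)$, and that

$$
\mathbf 1^T\boldsymbol\varphi\le\operatorname{tr}(\mathbf N\mathbf Z)=\operatorname{tr}\mathbf Q\le P.
$$

The value $\|\mathbf P\|_F^2-p(\mathbf w(\mathbf n))$ is attained by $\mathbf F=\mathbf V\operatorname{diag}(\mathbf w(\mathbf n))^{1/2}\mathbf T^H$, where $\mathbf T$ contains the $r$ leading right singular vectors of $\mathbf P$. Hence every minimizer has $\boldsymbol\varphi=\mathbf w(\mathbf n)$ and $\mathbf 1^T\boldsymbol\varphi=\operatorname{tr}(\mathbf N\mathbf Z)$. The equality case gives the stated form. ∎

**Theorem 1 (Sensitivity).** *The map $\mathbf w$ is locally Lipschitz on $(0,\infty)^r$. For $b>0$, it has the following properties.*

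*(i) Let $\delta>0$, and suppose that $\delta\ge b$ or $P\ge(2\kappa-1)rb$. Then, for $\mathbf n,\mathbf n'\in(0,b]^r$,*

$$
\|\log(\mathbf w(\mathbf n)+\delta\mathbf 1)-\log(\mathbf w(\mathbf n')+\delta\mathbf 1)\|_\infty\le\|\log\mathbf n-\log\mathbf n'\|_\infty .
$$

*(ii) Along a smooth path in $(0,b]^r$, put $\boldsymbol\varphi=\mathbf w(\mathbf n)$ and $u_m=\dot n_m/n_m$. Then, almost everywhere,*

$$
\|\dot{\boldsymbol\varphi}\|_2\le\tfrac12(P+b)\|\mathbf u\|_2 .
$$

*Proof.* See Appendix A. ∎

In part (i), the required shift is at most the noise floor $b$, however large the power budget is. This is the source of the gain at high SNR.

## V. Iterative Semantic Water-Filling

### A. Distributed Algorithmic Solution

Let $x_l$ stand for $\boldsymbol\varphi_l$ in $\mathcal G_{\rm sem}$ and for $\mathbf Q_l$ in $\mathcal G_{\rm pre}$. Let $B_l$ be the best response. Iterative semantic water-filling (ISWF) is

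$$
x_l^{t+1}=(1-\gamma_l^t)x_l^t+\gamma_l^tB_l\big((x_j^{t_{lj}(t)})_{j\ne l}\big).
\tag{6}
$$

We assume only that $\gamma_l^t\in[0,1]$, $\sum_t\gamma_l^t=\infty$, and $t\ge t_{lj}(t)\to\infty$. This includes the Jacobi and Gauss–Seidel schemes of [1]. It also allows unit steps, idle links and unbounded delays.

We call a game **stable with modulus $q_0<1$** if the following hold.

- It has exactly one NE $x^\star$.
- Every sequence (6) from a feasible start converges to $x^\star$.
- For each $q\in(q_0,1)$ there is a constant $C$ such that Jacobi or Gauss–Seidel sweeps with a common step $\gamma^t$ in sweep $t$ satisfy

$$
\|x^t-x^\star\|\le C\prod_{s<t}\big(1-(1-q)\gamma^s\big).
\tag{7}
$$

**Lemma 2.** *Let the strategy sets be compact and convex, and let $B$ be single-valued and continuous. Let $D_l(x_l,x_l')$ be bounded, convex in $x_l$, zero when $x_l=x_l'$, and at least a positive multiple of $\|x_l-x_l'\|$. Suppose that, for some $q<1$ and all $l,x,x'$,*

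$$
D_l(B_l(x),B_l(x'))\le q\max_jD_j(x_j,x_j').
\tag{8}
$$

*Then the NE exists and is unique, (6) converges to it, and (7) holds with this $q$.*

*Proof.* Brouwer's theorem gives a fixed point $x^\star$, and (8) makes it unique. Put $e_l^t=D_l(x_l^t,x_l^\star)$ and $E=\limsup_t\max_le_l^t<\infty$. For $\epsilon>0$ and all large $t$, convexity and (8) give

$$
e_l^{t+1}\le(1-\gamma_l^t)e_l^t+\gamma_l^tq(E+\epsilon).
$$

Since $\sum_t\gamma_l^t=\infty$, it follows that $\limsup_te_l^t\le q(E+\epsilon)$. Hence $E\le qE$, so $E=0$.

If all errors are at most $E_t$ at the start of sweep $t$, each update in that sweep leaves an error of at most $(1-(1-q)\gamma^t)E_t\le E_t$. This proves (7). ∎

### B. Convergence Analysis

Define

$$
\delta_l=\begin{cases}0,&P_l\ge(2\kappa_l-1)r_lb_l,\\ b_l,&\text{otherwise,}\end{cases}
\qquad
\theta_l=\frac1{z_l}\Big\|\sum_{j\ne l}\delta_j\mathbf H_{jl}\mathbf H_{jl}^H\Big\|_2 .
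$$

Let $\boldsymbol\Gamma$ have zero diagonal and off-diagonal entries

$$
[\boldsymbol\Gamma]_{lj}=\frac{P_l+b_l}{2}\cdot\frac{\|\mathbf H_{jl}\|_2^2}{z_l}.
$$

**Theorem 2 (Main theorem).** *The power game $\mathcal G_{\rm sem}$ is stable under either of the following conditions.*

- *(C1) $\theta_l<1$ for all $l$. The modulus is $\max_l(J_l+\theta_l)/(J_l+1)$.*
- *(C2) $\rho(\boldsymbol\Gamma)<1$. The modulus is $\rho(\boldsymbol\Gamma)$.*

*Proof under (C1).* Fix $q<1$ above the stated modulus. Replace each zero $\delta_l$ by a positive number so small that the resulting $\theta_l$ still satisfy $(J_l+\theta_l)/(J_l+1)\le q$.

Let $D_l(\mathbf Q,\mathbf Q')$ be the least $e\ge0$ such that

$$
(1+e)^{-1}(\mathbf Q'+\delta_l\mathbf I)\preceq\mathbf Q+\delta_l\mathbf I\preceq(1+e)(\mathbf Q'+\delta_l\mathbf I).
$$

With $\mathbf Z=\mathbf Q+\delta_l\mathbf I$ and $\mathbf Z'=\mathbf Q'+\delta_l\mathbf I$, we have

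$$
1+D_l=\max\big\{\|\mathbf Z'^{-1/2}\mathbf Z\mathbf Z'^{-1/2}\|_2,\ \|\mathbf Z'^{1/2}\mathbf Z^{-1}\mathbf Z'^{1/2}\|_2\big\}.
$$

Matrix inversion is operator convex, so $D_l$ is convex in $\mathbf Q$. Also,

$$
\frac{\|\mathbf Q-\mathbf Q'\|_2}{P_l+\delta_l}\le D_l\le\frac{P_l}{\delta_l}.
$$

Take two feasible profiles and put $e=\max_jD_j(\mathbf Q_j,\mathbf Q_j')$. Then

$$
\begin{aligned}
\mathbf R_l-\mathbf R_l'
&\preceq e\sum_{j\ne l}\mathbf H_{jl}(\mathbf Q_j'+\delta_j\mathbf I)\mathbf H_{jl}^H\\
&\preceq e\big(\mathbf R_l'-(1-\theta_l)z_l\mathbf I\big)
\preceq qe\,\mathbf R_l',
\end{aligned}
$$

where the last step uses (1). The same holds with the profiles exchanged. The map $\mathbf R_l\mapsto\mathbf N_l$ is order-preserving and homogeneous of degree one, so

$$
(1+qe)^{-1}\mathbf N_l'\preceq\mathbf N_l\preceq(1+qe)\mathbf N_l'.
\tag{9}
$$

By Weyl's monotonicity theorem, $\|\log\mathbf n_l-\log\mathbf n_l'\|_\infty\le\log(1+qe)$. Both best responses are diagonal in $\mathbf V_l$, so Theorem 1(i) gives (8). Lemma 2 applies.

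*Proof under (C2).* Join two feasible profiles by a segment with parameter $s\in[0,1]$. The matrix $\mathbf N_l(s)$ is real analytic, so its eigenvalues and orthonormal eigenvectors can be chosen analytically [14, Ch. II, §6]. Two eigenvalue branches either coincide or meet finitely often. Thus $[0,1]$ splits into finitely many intervals, each with an analytic ordered eigenbasis.

Put $\mathbf U=\mathbf N_l^{-1/2}\dot{\mathbf N}_l\mathbf N_l^{-1/2}$. Differentiation gives

$$
\mathbf U=\mathbf W^H\mathbf R_l^{-1/2}\dot{\mathbf R}_l\mathbf R_l^{-1/2}\mathbf W,
\qquad
\mathbf W=\mathbf R_l^{-1/2}\mathbf H_{ll}\mathbf N_l^{1/2}.
$$

Since $\mathbf W^H\mathbf W=\mathbf I$,

$$
\|\mathbf U\|_F\le\sum_{j\ne l}\frac{\|\mathbf H_{jl}\|_2^2}{z_l}\|\mathbf Q_j-\mathbf Q_j'\|_F .
\tag{10}
$$

In the eigenbasis, the diagonal entries of $\mathbf U$ are $\dot n_{l,m}/n_{l,m}$. Theorem 1(ii) and integration therefore give

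$$
\|B_l(x)-B_l(x')\|_2\le\sum_j[\boldsymbol\Gamma]_{lj}\|\boldsymbol\varphi_j-\boldsymbol\varphi_j'\|_2 .
$$

For $q\in(\rho(\boldsymbol\Gamma),1)$, the vector $\boldsymbol\tau=(q\mathbf I-\boldsymbol\Gamma)^{-1}\mathbf 1$ is positive and satisfies $\boldsymbol\Gamma\boldsymbol\tau\le q\boldsymbol\tau$. Apply Lemma 2 with $D_l=\|\boldsymbol\varphi_l-\boldsymbol\varphi_l'\|_2/\tau_l$. ∎

**Corollary 1.** *Each of the following conditions makes $\mathcal G_{\rm sem}$ stable.*

*(a) The matrix $\boldsymbol\Upsilon$ in (4) is a P-matrix.*

*(b) $S_l\ge S$ and $J_l\le J$ for all $l$, where $J(1+J)<S$.*

*(c) $(2\kappa_l-1)r_l(1+J_l)\le S_l$ for all $l$.*

*Proof.* (a) Let $\boldsymbol\Gamma^0$ have zero diagonal and off-diagonal entries $-[\boldsymbol\Upsilon]_{lj}/[\boldsymbol\Upsilon]_{ll}$. These entries are

$$
[\boldsymbol\Gamma^0]_{lj}=a_l\frac{\|\mathbf H_{jl}\|_2^2}{z_l},
\qquad
a_l=\frac{\kappa_l^2\|\mathbf H_{ll}\|_2^2}{2z_l\eta_l}.
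$$

A matrix with positive diagonal and nonpositive off-diagonal entries is a P-matrix exactly when the matrix formed in this way has spectral radius below one [15, Ch. 6]. The gain $1/b_l$ occurs at a feasible profile, so $1/\eta_l\ge b_l^2(1+P_l/b_l)^3$. With (1), this gives

$$
[\boldsymbol\Gamma^0]_{lj}\ge\kappa_l^2(1+P_l/b_l)^2\,[\boldsymbol\Gamma]_{lj}.
\tag{11}
$$

Hence (C2) holds.

(b) By (1), $\delta_j\le P_j(1+J)/S$. Thus $\theta_l\le J(1+J)/S<1$.

(c) By (1), every $\delta_l$ is zero, so every $\theta_l$ is zero. ∎

**Remark 1 (Size of the improvement).** Part (a) recovers [1, Th. 2], and (11) shows the slack in its hypothesis. To express this in terms of SNR, note that the gain $\lambda=\|\mathbf H_{ll}\|_2^2/z_l$ occurs when the rivals are silent. Hence $1/\eta_l\ge P_l^3\lambda$, and $a_l\ge\kappa_l^2P_lS_l^2/2$. Applying $\boldsymbol\Gamma^0$ to the positive vector $(P_j)_j$ gives

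$$
\rho(\boldsymbol\Gamma^0)\ge\min_l\tfrac12\kappa_l^2S_l^2J_l .
$$

If all links have the same $S$, $J$ and $\kappa$, the hypothesis of [1] therefore requires $J<2/(\kappa^2S^2)$. Part (b) allows $J$ of order $\sqrt S$ for every $\kappa$. Part (c) allows $J$ of order $S$ when the $\kappa_l$ and $r_l$ are bounded.

### C. Sharpness

For $S>0$, let $J^\star(S)$ be the supremum of the values $J$ for which $\mathcal G_{\rm sem}$ has a unique NE in every network with $S_l\ge S$ and $J_l\le J$ for all $l$. The numbers of links and antennas, the channels and the weights are otherwise unrestricted.

**Theorem 3 (Threshold).** *For every $S>0$,*

$$
\sqrt{S+\tfrac14}-\tfrac12\ \le\ J^\star(S)\ \le\ \sqrt{S+\tfrac{17}{16}}+\tfrac14 .
\tag{12}
$$

*In particular, $|J^\star(S)-\sqrt S|<1$ for $S\ge1$. If $J>1+\sqrt{2S+3}$, multiple equilibria already occur with two links and nonsingular $2\times2$ channels.*

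*Proof.* The lower bound is Corollary 1(b). Appendix B constructs the networks with multiple equilibria. ∎

The networks that give the upper bound use many links, low-rank cross channels and widely spread weights. The two-link example shows that small networks raise the high-SNR threshold by a factor of at most $\sqrt2$. All the constructed equilibria are also equilibria of $\mathcal G_{\rm pre}$.

### D. Adaptive Transmit Bases

In $\mathcal G_{\rm pre}$, two streams with different weights exchange directions when their eigenvalues cross. Define the relative gap

$$
\Delta_l=\inf\frac{|n_{l,m}-n_{l,k}|}{\sqrt{n_{l,m}n_{l,k}}},
$$

where the infimum is over feasible profiles and pairs with $\sigma_{l,m}\ne\sigma_{l,k}$. Set $\Delta_l=\infty$ if all weights of link $l$ are equal. Let $\boldsymbol\Gamma'$ have zero diagonal and off-diagonal entries

$$
[\boldsymbol\Gamma']_{lj}=\max\Big\{\frac{P_l+b_l}{2},\frac{P_l}{\Delta_l}\Big\}\frac{\|\mathbf H_{jl}\|_2^2}{z_l}.
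$$

**Theorem 4.** *The precoder game $\mathcal G_{\rm pre}$, with (6) applied to covariances, is stable under either of the following conditions.*

- *(C3) $\Delta_l>0$ for all $l$, and $\rho(\boldsymbol\Gamma')<1$. The modulus is $\rho(\boldsymbol\Gamma')$.*
- *(C4) For every $l$, $\kappa_l=1$ and $P_l\ge(2r_l-1)\operatorname{tr}\mathbf N_l$ at all feasible profiles. The modulus is $\max_lJ_l/(1+J_l)$.*

*The power requirement in (C4) holds if $r_l(2r_l-1)(1+J_l)\le S_l$.*

*Proof.* See Appendix C. ∎

**Remark 2 (The gap cannot be dropped).** Take two links with $P_l=z_l=1$ and

$$
\mathbf H_{ll}=\sqrt S\operatorname{diag}(\sqrt{1+h},1),
\qquad
\mathbf H_{12}=\mathbf H_{21}=\sqrt J\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$

where $S\ge2$ and $h,J\in(0,1]$. Choose $\sigma_2/\sigma_1$ so small that (5) always activates only the first mode. This choice can depend on $S$ alone.

If $J\ge h$, Lemma 1 gives two equilibria. In one, both links transmit along $\mathbf e_1$. In the other, both transmit along $\mathbf e_2$. The resulting signal-to-interference-plus-noise ratios are $S(1+h)$ and $S$. When $J=2h$ is small, $\boldsymbol\Upsilon$ is a P-matrix. Thus the hypothesis of [1] does not give uniqueness once the bases adapt.

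Conversely, suppose $J<h/(2+h)$. Weyl's theorem gives $n_{l,2}/n_{l,1}\ge(1+h)/(1+J)$, so $\Delta_l\ge(h-J)/(1+h)>J$. Since $b_l\le1$, condition (C3) holds. On this family, (C3) is therefore sharp up to the factor $2+h$.

**Remark 3 (Relaxing only the powers).** Algorithm 1 of [1] relaxes the power vector but replaces the basis at each update. This variant converges to the NE of $\mathcal G_{\rm pre}$ if (C3) holds with $\rho(\boldsymbol\Gamma')<1/3$.

To see this, choose $q<1/3$ and $\boldsymbol\tau>\mathbf 0$ with $\boldsymbol\Gamma'\boldsymbol\tau\le q\boldsymbol\tau$. Put $E=\limsup_t\max_l\|\mathbf Q_l^t-\mathbf Q_l^\star\|_F/\tau_l$. At an update with best-response powers $\hat{\boldsymbol\varphi}_l$,

$$
\|\mathbf Q_l^{t+1}-\mathbf Q_l^\star\|_F\le\|B_l-\mathbf Q_l^\star\|_F+\|\hat{\boldsymbol\varphi}_l-\boldsymbol\varphi_l^\star\|_2+\|\boldsymbol\varphi_l^{t+1}-\boldsymbol\varphi_l^\star\|_2 .
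$$

Each term on the right has upper limit at most $q\tau_lE$. For the first, use (15) in Appendix C. For the second, use (10) and Theorem 1(ii). For the third, use the averaging argument of Lemma 2. Hence $E\le3qE$, so $E=0$.

## VI. Numerical Comparison

The table evaluates the closed-form bounds for $\mathcal G_{\rm sem}$ when all links have the same SNR and INR. The second column uses Remark 1 with $\kappa=1$, the most favorable case for [1].

| SNR | Test of [1] requires INR below | Theorem 2 applies for INR below | Multiple equilibria can occur above |
|---|---|---|---|
| 10 dB | −17.0 dB | 4.3 dB | 5.5 dB |
| 20 dB | −37.0 dB | 9.8 dB | 10.1 dB |
| 30 dB | −57.0 dB | 14.9 dB | 15.0 dB |

## VII. Conclusions

With fixed transmit bases, the worst-case INR threshold for uniqueness is $\sqrt{\mathrm{SNR}}+O(1)$. Below the lower bound in (12), ISWF converges for all semantic weights, even with unbounded delays. With adaptive bases, eigenvalue crossings are a separate obstruction, which an explicit gap condition or equal weights removes. The exact value of $J^\star(S)$ within (12) remains open.

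## Appendix A: Proof of Theorem 1

A sum of positive parts is the largest of the partial sums. Hence (5) gives

$$
\nu=\min_{A\ne\emptyset}\frac{P+\sum_{m\in A}n_m}{\sum_{m\in A}\sigma_m\sqrt{n_m}},
$$

so $\nu$ and $\mathbf w$ are locally Lipschitz.

Consider a smooth path and an interior point at which $\nu$ and $\boldsymbol\varphi$ are differentiable. Almost every point is of this kind. If $\varphi_m=0$ there, then $\dot\varphi_m=0$, because $\varphi_m$ has a minimum. From now on, restrict all vectors and sums to the active modes.

Put $T=\sum_mn_m$ and $Y=P+T$. Differentiating $\varphi_m+n_m=\nu\sigma_m\sqrt{n_m}$ gives

$$
2\dot\varphi_m=(\varphi_m-n_m)u_m+2(\varphi_m+n_m)\dot\nu/\nu .
$$

The constraint $\sum_m\dot\varphi_m=0$ eliminates $\dot\nu$:

$$
2\dot\varphi_m=(\varphi_m-n_m)u_m-\frac{\varphi_m+n_m}{Y}\sum_k(\varphi_k-n_k)u_k .
\tag{13}
$$

**Part (i).** Since $\sum_k|\varphi_k-n_k|\le Y$, equation (13) gives

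$$
|\dot\varphi_m|\le\tfrac12\big(|\varphi_m-n_m|+\varphi_m+n_m\big)\|\mathbf u\|_\infty=\max\{\varphi_m,n_m\}\|\mathbf u\|_\infty .
$$

We claim that $\max\{\varphi_m,n_m\}\le\varphi_m+\delta$. This is clear if $\delta\ge b$.

Suppose instead that $P\ge(2\kappa-1)rb$. If $\nu\sigma_r<2\sqrt b$, then every mode satisfies

$$
\varphi_m<\max_{0\le x\le\sqrt b}\big(2\kappa\sqrt b\,x-x^2\big)=(2\kappa-1)b,
$$

which contradicts $\sum_m\varphi_m=P$. Hence $\nu\sigma_m\ge2\sqrt{n_m}$, that is, $\varphi_m\ge n_m$ for all $m$. This proves the claim.

Therefore $|\frac{d}{ds}\log(\varphi_m+\delta)|\le\|\mathbf u\|_\infty$. Integrate along $\log\mathbf n(s)=(1-s)\log\mathbf n'+s\log\mathbf n$, which stays in $(0,b]^r$.

**Part (ii).** Write (13) as $2\dot{\boldsymbol\varphi}=(\mathbf A_\varphi-\mathbf A_n+\mathbf E)\mathbf u$, where

$$
\mathbf A_\varphi=\operatorname{diag}\boldsymbol\varphi-\frac{\boldsymbol\varphi\boldsymbol\varphi^T}Y,\qquad
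\mathbf A_n=\operatorname{diag}\mathbf n-\frac{\mathbf n\mathbf n^T}Y,\qquad
\mathbf E=\frac{\boldsymbol\varphi\mathbf n^T-\mathbf n\boldsymbol\varphi^T}Y.
$$

By Cauchy–Schwarz, $\mathbf A_\varphi$ and $\mathbf A_n$ are positive semidefinite. Since $\mathbf A_n\preceq b\mathbf I$,

$$
\|\mathbf A_\varphi-\mathbf A_n\|_2\le\max\{\|\mathbf A_\varphi\|_2,b\}.
$$

For a real unit vector $\mathbf v$, the quantity $\mathbf v^T(\operatorname{diag}\boldsymbol\varphi-\boldsymbol\varphi\boldsymbol\varphi^T/P)\mathbf v$ is $P$ times the variance of $\mathbf v$ under the distribution $\boldsymbol\varphi/P$. It is therefore at most $P(\max_mv_m-\min_mv_m)^2/4\le P/2$. The matrix $\mathbf A_\varphi$ is the convex combination of this matrix and $\operatorname{diag}\boldsymbol\varphi$ with weights $P/Y$ and $T/Y$. Thus

$$
\|\mathbf A_\varphi\|_2\le\frac PY\cdot\frac P2+\frac TYP=P-\frac{P^2}{2Y}.
$$

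Finally, $\|\mathbf E\|_2\le\|\boldsymbol\varphi\|_2\|\mathbf n\|_2/Y$, with $\|\boldsymbol\varphi\|_2\le P$ and $\|\mathbf n\|_2\le\min\{T,\sqrt{bT}\}$. This yields two bounds:

$$
\|\mathbf E\|_2\le P,
\qquad
\|\mathbf E\|_2\le\frac{P^2+bT}{2Y}\le\frac{P^2}{2Y}+\frac b2 .
$$

Add the first to $b$ and the second to $\|\mathbf A_\varphi\|_2$. In both cases the total is at most $P+b$. ∎

## Appendix B: The Networks of Theorem 3

Set $P_l=z_l=1$ and $\mathbf V_l=\mathbf I$. Fix $G\ge S(1+J)$, an integer $M\ge2$ and $\epsilon\in(0,1/2)$.

**The network.** There are two identical groups. Each has $M$ links of type A and one link of type B.

- A type-A link has direct channel $\operatorname{diag}(\sqrt G,\sqrt S)$. It hears the first type-A link of the other group through $\sqrt J\,\mathbf e_1\mathbf e_2^T$. It hears the type-B link of the other group through $\sqrt J\,\mathbf e_2\mathbf e_1^T$.
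- A type-B link has direct channel $\sqrt S\,\mathbf I_M$. It hears the $m$-th type-A link of its own group through $\sqrt J\,\mathbf e_m\mathbf e_2^T$, for $m=1,\dots,M$.

All other cross channels vanish. Every link has $S_l=S$ and $J_l=J$.

Suppose all type-A links of one group play $(1-a,a)$. The type-B link of that group then has $\mathbf N=n\mathbf I$ with $n=(1+Ja)/S$. Let $\beta(a)$ be its best-response power on mode 1. The type-A links of the other group have

$$
\mathbf N=\operatorname{diag}(n_1,n_2),
\qquad
n_1=\frac{1+Ja}G\le\frac1S\le n_2=\frac{1+J\beta(a)}S .
$$

Let $f(a)$ be their best-response power on mode 2. The map $f:[0,1]\to[0,1]$ is continuous.

Every solution of $f(f(a))=a$ gives an NE in which the two groups use $a$ and $f(a)$. The identity is an ordered eigenbasis for every link at that profile, so Lemma 1 shows that it is also an NE of $\mathcal G_{\rm pre}$.

**The weights.** We make $\epsilon$ a fixed point of $f$. At $a=\epsilon$, prescribe the allocations

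$$
\Big(1-\epsilon,\frac{\epsilon}{M-1},\dots,\frac{\epsilon}{M-1}\Big)\ \text{ for type B},
\qquad
(1-\epsilon,\epsilon)\ \text{ for type A}.
$$

For each type, set $\sigma_m=(\varphi_m+n_m)/\sqrt{n_m}$ at these values. Then (5) holds with $\nu=1$. The type-B weights are nonincreasing, and so are the type-A weights once $G$ is large. All modes are active, so $\beta$ and $f$ are smooth near $\epsilon$.

**The slope.** Evaluate derivatives at $a=\epsilon$, and let $\epsilon\to0$ and $G,M\to\infty$. For type B, equation (13) gives

$$
2\beta'=\frac J{1+J\epsilon}\Big[\beta-n-(\beta+n)\frac{1-Mn}{1+Mn}\Big]\longrightarrow2J .
$$

For type A, we have $n_1\to0$ and $n_2\to c=(1+J)/S$. The logarithmic derivatives satisfy

$$
u_1\to J,
\qquad
u_2=\frac{J\beta'}{1+J\beta}\to\frac{J^2}{1+J}.
$$

Equation (13) now gives

$$
\lim f'(\epsilon)=-\frac{c}{2(1+c)}\lim(u_1+u_2)=-\frac{J(1+2J)}{2(S+1+J)}.
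\tag{14}
$$

This limit is below $-1$ exactly when $J>\frac14+\sqrt{S+17/16}$. For such $J$, fix parameters with $f'(\epsilon)<-1$.

The map $a\mapsto f(f(a))$ then has slope greater than $1$ at its fixed point $\epsilon$, so $f(f(a))>a$ just to the right of $\epsilon$. Since $f(f(1))\le1$, there is a second fixed point in $(\epsilon,1]$. The game has at least two equilibria.

**Two links.** Use two type-A links with cross channels $\sqrt J\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The same construction applies with $\beta(a)=1-a$. Now $u_2\to-J/(1+J)$, and the first equality in (14) gives

$$
\lim f'(\epsilon)=-\frac{J^2}{2(S+1+J)}.
$$

This is below $-1$ when $J>1+\sqrt{2S+3}$. ∎

## Appendix C: Proof of Theorem 4

Under either condition, $n_m=n_k$ implies $\sigma_m=\sigma_k$, and hence $w_m=w_k$. The best-response covariance in Lemma 1 is therefore independent of the choice of ordered eigenbasis. It is continuous because $\mathbf w$ is continuous and the unitary group is compact.

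**Condition (C3).** Follow the segment used in the proof under (C2), and drop the link index. Let $\mathbf Q=\mathbf V\operatorname{diag}(\boldsymbol\varphi)\mathbf V^H$ be the best response, and put $\mathbf K=\mathbf V^H\dot{\mathbf V}$. In the basis $\mathbf V$, for $m\ne k$,

$$
\dot Q_{mm}=\dot\varphi_m,\qquad
\dot Q_{mk}=K_{mk}(\varphi_k-\varphi_m),\qquad
\dot N_{mk}=K_{mk}(n_k-n_m).
$$

If $n_m=n_k$, then $\dot Q_{mk}=0$. Otherwise,

$$
\dot Q_{mk}=\omega_{mk}U_{mk},
\qquad
\omega_{mk}=\sqrt{n_mn_k}\,\frac{\varphi_k-\varphi_m}{n_k-n_m}.
$$

If $\sigma_m\ne\sigma_k$, then $|\omega_{mk}|\le P/\Delta$.

If $\sigma_m=\sigma_k$, write $x=\sqrt{n_m}<y=\sqrt{n_k}$ and $\alpha=\nu\sigma_m$. There are three cases.

- If $y<\alpha$, both modes are active, and
$$
\omega_{mk}=\frac{y\varphi_m+x\varphi_k}{2(x+y)}-\frac{xy}2\in\Big[-\frac b2,\frac P2\Big].
$$
- If $x<\alpha\le y$, only mode $m$ is active, and
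$$
|\omega_{mk}|=\frac{x^2y(\alpha-x)}{y^2-x^2}\le\frac{x^2y}{x+y}\le\frac b2 .
$$
- If $\alpha\le x$, then $\omega_{mk}=0$.

Theorem 1(ii) bounds the diagonal of $\dot{\mathbf Q}$ in terms of the diagonal of $\mathbf U$. Combining the diagonal and off-diagonal bounds gives

$$
\|\dot{\mathbf Q}\|_F\le\max\Big\{\frac{P+b}2,\frac P\Delta\Big\}\|\mathbf U\|_F .
$$

Integrating and using (10), we obtain

$$
\|B_l(x)-B_l(x')\|_F\le\sum_j[\boldsymbol\Gamma']_{lj}\|\mathbf Q_j-\mathbf Q_j'\|_F .
\tag{15}
$$

Lemma 2 now applies as it did under (C2).

**Condition (C4).** Fix $q\in(\max_lJ_l/(1+J_l),1)$. Use the functions $D_l$ from the proof under (C1), with all shifts positive and sufficiently small. The derivation of (9) did not use fixed bases, so (9) still holds. It remains to transfer (9) to the best responses.

Drop the link index, scale the weights to $1$, and put $\zeta=\log(1+qe)$. Consider the path

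$$
\mathbf N(s)=\mathbf N'^{1/2}\big(\mathbf N'^{-1/2}\mathbf N\mathbf N'^{-1/2}\big)^s\mathbf N'^{1/2}.
$$

By (9), it satisfies $\pm\dot{\mathbf N}(s)\preceq\zeta\mathbf N(s)$. Also $\mathbf N(s)\preceq(1-s)\mathbf N'+s\mathbf N$, so $P\ge(2r-1)\operatorname{tr}\mathbf N(s)$ along the whole path.

At a point of the path, put $x_m=\sqrt{n_m}$. By Cauchy–Schwarz,

$$
\nu:=\frac{P+\sum_mx_m^2}{\sum_mx_m}\ge\frac{2r\sum_mx_m^2}{\sum_mx_m}\ge2\sum_mx_m .
\tag{16}
$$

This $\nu$ solves (5) with all modes active. The best response is therefore $\mathbf Q=\nu\mathbf N^{1/2}-\mathbf N$. In an eigenbasis of $\mathbf N$, its derivative is

$$
\dot{\mathbf Q}=\boldsymbol\Lambda\circ\dot{\mathbf N}+\frac{\dot\nu}\nu(\mathbf Q+\mathbf N),
\qquad
\boldsymbol\Lambda=\nu\mathbf C-\mathbf 1\mathbf 1^T,
\qquad
C_{mk}=\frac1{x_m+x_k}.
\tag{17}
$$

We claim that $\boldsymbol\Lambda\succeq\mathbf 0$. If the $x_m$ are distinct, $\mathbf C$ is the Gram matrix of the functions $t\mapsto\exp(-x_mt)$ on $(0,\infty)$, so it is positive definite. With $\mathbf X=\operatorname{diag}(x_m)$, we have $\mathbf X\mathbf C+\mathbf C\mathbf X=\mathbf 1\mathbf 1^T$. Multiplying by $\mathbf C^{-1}$ and taking traces gives

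$$
\mathbf 1^T\mathbf C^{-1}\mathbf 1=2\sum_mx_m .
$$

Cauchy–Schwarz then yields $\mathbf 1\mathbf 1^T\preceq2(\sum_mx_m)\mathbf C$. This inequality extends to repeated $x_m$ by continuity, and (16) proves the claim.

The Schur product theorem now gives

$$
\pm\boldsymbol\Lambda\circ\dot{\mathbf N}\preceq\zeta\,\boldsymbol\Lambda\circ\mathbf N=\tfrac\zeta2(\mathbf Q-\mathbf N).
$$

Taking traces in (17) and using $\operatorname{tr}\dot{\mathbf Q}=0$ gives $|\dot\nu/\nu|\le\zeta/2$. Substituting both bounds into (17), we find $\pm\dot{\mathbf Q}\preceq\zeta\mathbf Q$.

Consequently, $|\frac d{ds}\log\mathbf v^H(\mathbf Q+\delta\mathbf I)\mathbf v|\le\zeta$ for every $\mathbf v\ne\mathbf 0$. Integration proves (8), and Lemma 2 applies. The last assertion of the theorem follows from $\operatorname{tr}\mathbf N_l\le r_lb_l$ and (1). ∎
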